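# Quit While You're Behind: Randomized Emergency Stops Make Policy Gradient Converge Globally in Low-Noise Nonlinear Tracking

Claude

*Autonomous unpublished manuscript*

## Abstract

Ending a roll-out when it strays from a demonstration has been observed to keep policy gradient methods out of bad local optima. We prove this for trajectory tracking. The system is unknown and control-affine, and may be unstable and underactuated. It need only be regular near one state-only reference trajectory, which some expert follows to within a multiple of the noise level. The noise is full-rank Gaussian, and its scale $\sigma$ is at most an inverse polynomial in the dimension, horizon, regularity constants and $1/\epsilon$.

We add a penalized emergency stop (e-stop) with a random radius. Every approximately stationary policy in a bounded class of time-varying affine policies is then stopped with probability at most $\epsilon$, and otherwise has expected squared tracking error at most $1+\epsilon$ times the expert's. Consequently, projected REINFORCE finds such a policy in $\mathrm{poly}(1/\sigma)$ episodes from any initialization in the class, including destabilizing ones. Without the e-stop, the same assumptions permit local maxima that lose a constant fraction of the reward.

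## 1 Introduction

This paper asks what an e-stop does to the optimization problem faced by a policy gradient method. An e-stop ends a training roll-out, with a penalty, when the agent leaves a set of states built from demonstrations. Ainsworth, Barnes and Srinivasa [1] showed that the optimal policy of the resulting MDP is nearly as good as the expert. They attributed the speedup to the smaller number of states in tabular regret bounds.

Their continuous experiments show a different effect. Without e-stops, their agents spun the pendulum or flipped the cheetah over, and with e-stops these behaviors disappeared. Early termination is similarly important in motion imitation [11]. Counting states does not explain this, since the retained region is still exponentially large in the dimension and a gradient method does not explore it systematically.

It is not obvious that an e-stop should help. It hides the nonlinearity far from the demonstration, but it also destroys the quadratic value functions on which the theory of policy gradient for linear control rests. It may even reward sacrificing most roll-outs at one time step in order to help the survivors later.

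Our key idea is to give the e-stop a random radius, chosen so that surviving roll-outs are nearly Gaussian. Pulling a roll-out toward what the expert would have done under the same noise is an ascent direction, but implementing it requires memory. For Gaussian survivors, a change to the gains of a memoryless affine policy has the same first-order effect.

Our contributions are as follows. All of them concern tracking rewards, bounded time-varying affine policies, control-affine dynamics that are regular near the reference, an expert with narrow support, and small Gaussian noise (Section 3).

- In Section 4 we prove that every approximate stationary point of the e-stop MDP nearly matches the expert. We also show that this fails without the e-stop.
- In Section 5 we deduce that projected REINFORCE, run on this one fixed objective, converges globally with polynomially many episodes. It uses no model, expert actions, stabilizing controller or curriculum.
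- In Section 6 we explain what the random radius contributes and which e-stops remain unanalyzed.

The polynomials are large, and we have not optimized them.

## 2 Related Work

The e-stop framework is due to [1]. Later theory studies learning from a supervisor's stops [14] and stopping an imitator under dynamics shift [6]. Random termination has been used empirically to enforce constraints [3]. For finite action sets, FAIL [16] learns from state-only demonstrations one time step at a time, under a Bellman completeness condition.

Fazel et al. [4] proved global convergence of policy gradient for linear-quadratic control from a stabilizing initial gain. In the finite-horizon analysis of Hambly, Xu and Yang [7], the step size shrinks with the initial cost, which can be exponential in the horizon. Receding-horizon methods [10, 20] avoid a stabilizing initialization for linear systems by solving a sequence of problems. Bhandari and Russo [2] obtain global optimality from closure of the policy class under policy improvement, which we do not have.

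For nonlinear systems, Qu et al. [15] and Han, Razaviyayn and Xu [8] treat nearly linear dynamics and start from the optimal controller of the linear part. Pfrommer et al. [13] fit local linear models and reach approximate stationary points.

The closest result is discount annealing, by Perdomo, Umenberger and Simchowitz [12]. It stabilizes a smooth system in an inverse-polynomial neighborhood of an equilibrium. It solves a sequence of objectives, and for nonlinear systems it needs a simulator whose dynamics can be damped. We use one objective, leave the dynamics unchanged, and follow a trajectory whose nominal actions are unknown. They obtain a time-invariant, infinite-horizon controller, which we do not.

Two ingredients of our proof are borrowed. Closed-loop responses of a linear system form an affine set [18], and such convex parameterizations can certify stationary points of policy gradient [17]. Also, exponentiated quadratic costs preserve Gaussian structure [9].

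## 3 Problem setup

States lie in $\mathbb R^d$ and evolve for $H$ steps according to

$$x_0=x_{\rm init}+\sigma w_0,\qquad x_{t+1}=f_t(x_t)+g_t(x_t)u_t+\sigma w_{t+1}.$$

The $w_t\sim N(0,\Sigma_t)$ are independent, with $I\preceq\Sigma_t\preceq LI$ for some $L\ge1$. The maps $f_t,g_t$ are measurable and unknown. The learner is given a reference $\bar x_0,\dots,\bar x_H$. It is not given the nominal actions $\bar u_t$, which satisfy $|\bar u_t|\le L$. Write $F_t(x)=f_t(x)+g_t(x)\bar u_t$ and $B_t=g_t(\bar x_t)$.

**Assumption 1 (regularity near the reference).** Each $B_t$ has full column rank, with singular values in $[1/L,L]$. There are matrices $A_t$ with $\|A_t\|\le L$ such that, whenever $|x-\bar x_t|\le1/L$,

$$|F_t(x)-F_t(\bar x_t)-A_t(x-\bar x_t)|\le L|x-\bar x_t|^2,\qquad \|g_t(x)-B_t\|\le L|x-\bar x_t|.$$

Moreover, $|x_{\rm init}-\bar x_0|\le L\sigma$ and $|F_t(\bar x_t)-\bar x_{t+1}|\le L\sigma$.

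Nothing is assumed farther from the reference. There may be fewer actuators than state coordinates.

**Assumption 2 (narrow expert support).** With probability at least $1-\xi$, a roll-out of the expert $\pi_e$ satisfies $|x_t-\bar x_t|\le L\sigma$ and $|u_t-\bar u_t|\le L\sigma$ for all $t$.

The expert may be randomized, discontinuous and history-dependent.

**Assumption 3 (tracking reward).** The reward at time $t$ is $\psi(|x_t-\bar x_t|^2)$. The function $\psi:[0,\infty)\to[0,1]$ is nonincreasing and $C^2$, with $|\psi'|,|\psi''|\le L$, and $-\psi'\ge\lambda>0$ on $[0,16L^4]$.

One example is $\psi(z)=1/(1+z)$, for $L\ge2$.

**Assumption 4 (low noise).** For the target accuracy $\epsilon\in(0,1)$ and some number $M\ge\max\{M_0,d,H,L,1/\lambda,1/\epsilon\}$,

$$e^{-M}\le\sigma\le M^{-\beta},\qquad \xi\le M^{-20}.$$

Here $M_0$, $\beta$, and the exponent $\alpha$ below are absolute constants fixed in the proof. The learner knows $\sigma,L,M$, and sets

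$$\theta=M^{-16},\qquad \Lambda=M^3,\qquad a=M^{-4},\qquad \kappa=M^\alpha .$$

It uses the policies $\pi_p$ given by

$$u_t=o_t+K_t(x_t-\bar x_t)+a\sigma\zeta_t,\qquad \zeta_t\sim N(0,I),$$

where $p=(o_t,K_t)_{t<H}$ lies in $\Theta=\{|o_t|\le2L,\ \|K_t\|_F\le\kappa\}$.

We measure the tracking errors of a roll-out and of the expert by

$$C=\sigma^{-2}\sum_{t=0}^H|x_t-\bar x_t|^2,\qquad C^e=\mathbb E^{\pi_e}\sum_{t=0}^H\min\{\sigma^{-2}|x_t-\bar x_t|^2,\,L^2\}.$$

The truncation in $C^e$ only makes the benchmark harder.

## 4 Incorporating e-stop interventions

### 4.1 The e-stop MDP

At each time $t=0,\dots,H$, the agent collects its reward and then faces a check. A radius $\rho_t$ is drawn independently, with

$$\mathbb P(\rho_t\ge r)=\exp(-\theta r^2/2\sigma^2).$$

If $|x_t-\bar x_t|>\rho_t$, the episode ends. Otherwise the agent receives a bonus of $1$, and a further $\Lambda$ if $t=H$. Without stopping these bonuses would be constants, so they amount to a penalty for being stopped.

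Let $J(p)$ be the expected return in this MDP. We call $p\in\Theta$ *$\gamma$-stationary* if $\langle\nabla J(p),p'-p\rangle\le\gamma$ for all $p'\in\Theta$.

### 4.2 With e-stops

**Theorem 4.1.** *Under Assumptions 1–4, every $\sigma^3$-stationary $p\in\Theta$ satisfies*

$$\mathbb P^{\pi_p}(\text{the e-stop fires})\le\epsilon,\qquad \mathbb E^{\pi_p}\big[C\cdot\mathbf 1\{\text{it does not fire}\}\big]\le(1+\epsilon)\,C^e .$$

The e-stop MDP depends on the expert only through the reference. Hence the bound holds simultaneously against every policy that satisfies Assumption 2. The guarantee also carries over to the original MDP and to other rewards.

**Corollary 4.1.1.** *Under the same assumptions, consider any state rewards in $[0,1]$ that are $\ell_0$-Lipschitz. In the MDP without e-stops, the return of $\pi_e$ exceeds that of any $\sigma^3$-stationary $\pi_p$ by at most $(H+1)(\epsilon+\xi+3\ell_0L\sigma)$.*

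The proofs are in Appendices A and B. The argument compares a roll-out with a *shadow*, which is a linearized copy of the expert driven by the same noise. Moving toward a shadow started at time $0$ rules out a gradual loss of survival probability. Moving toward a shadow started just before a sudden loss rules out that loss too. For this second step, approximation errors must be small relative to the survival probability, which may itself be tiny.

### 4.3 Without e-stops

Low noise does not make the problem local. An initial offset may be of order $1/\sigma$ noise widths away from the correct one, and traps persist as $\sigma\to0$.

**Theorem 4.2.** *For every $H\ge4$ and $\epsilon\in(0,1)$, there are smooth scalar instances satisfying Assumptions 1–4, with $\sigma$ arbitrarily small, whose expected return without e-stops has a local maximum in $\Theta$ at least $H/3$ below the expert's return.*

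The example, in Appendix C, has a region in which the actuator has no effect, much like a robot that has fallen over.

## 5 Learning from observation

One state-only demonstration can serve as the reference. Suppose the expert's states and actions stay within $L\sigma/2$ of some unknown trajectory with probability $1-\xi$. Then any roll-out that does so is a valid reference for Assumption 2, with its unobserved actions as $\bar u_t$. The last two conditions of Assumption 1 hold if that roll-out's noise satisfies $|w_t|\le L$.

The learning algorithm is mini-batch REINFORCE [19] with projection.

> **Algorithm 1.** REINFORCE with a randomized e-stop
>
> **Input:** the reference $\bar x$, a confidence level $\delta\in(0,1)$, and any $p_0\in\Theta$.
>
> 1. Add the e-stop of Section 4.1. Set $T=\lceil\sigma^{-14}\rceil$ and $n=\lceil T\sigma^{-13}/\delta\rceil$.
> 2. For $i=0,\dots,T-1$:
>    - Run $n$ episodes of $\pi_{p_i}$.
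>    - Let $\hat g_i$ be their average of $(\text{return})\cdot\sum_t\nabla_p\log\pi_p(u_t\mid x_t)$, summing over the actions taken.
>    - Set $p_{i+1}=\mathrm{Proj}_\Theta(p_i+\sigma^3\hat g_i)$.
> 3. Return $p_{i+1}$ for the $i$ that minimizes $|p_{i+1}-p_i|$.

**Theorem 5.1.** *Under Assumptions 1–4 and for every $p_0\in\Theta$, with probability at least $1-\delta$, Algorithm 1 returns a policy satisfying the conclusions of Theorem 4.1 and Corollary 4.1.1. It uses $O(\sigma^{-41}/\delta)$ episodes. In each episode, the probability of ever acting at distance greater than $r$ from the reference is at most $\exp(-\theta r^2/2\sigma^2)$.*

When $\sigma$ is inverse-polynomial in $d,H,L,1/\lambda,1/\epsilon$, the number of episodes is polynomial in these quantities and $1/\delta$. It does not depend on the cost of the initial policy, whose unstopped roll-outs may diverge exponentially. The proof is in Appendix D.

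**Remark.** If the dynamics are exactly affine, the upper bound on $\sigma$ can be met by changing units, with the reward measured in the new units.

## 6 Types of support sets and their tradeoffs

Our e-stop is a time-dependent support set, in the sense of [1], with a jittered radius. Equivalently, it draws one exponential budget of mean $2/\theta$ per episode and fires when the cumulative normalized squared deviation exceeds that budget. In this form it resembles the visitation-count rule of [1].

The randomization is what lets us replace the shadow's correction by an affine function of the current state. With a fixed ball or box, the conditional expectation of that correction is in general nonlinear. **We do not prove Theorem 4.1 for a fixed radius.**

The proof also needs a separate gain for each time step, and it needs noise in every state coordinate. The sample bound therefore worsens as $\sigma\to0$ and says nothing about deterministic systems.

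## 7 Conclusions

For low-noise tracking with time-varying affine policies, a randomized e-stop built from one state trajectory removes the bad stationary points of policy gradient. A single modification of the MDP then yields a global polynomial guarantee for REINFORCE on unstable nonlinear systems. Fixed support sets, time-invariant policies and practical exponents remain open.

## References

1. S. Ainsworth, M. Barnes, S. Srinivasa. Mo' states mo' problems: Emergency stop mechanisms from observation. NeurIPS, 2019.
2. J. Bhandari, D. Russo. Global optimality guarantees for policy gradient methods. arXiv:1906.01786.
3. E. Chane-Sane et al. CaT: Constraints as terminations for legged locomotion reinforcement learning. IROS, 2024.
4. M. Fazel, R. Ge, S. Kakade, M. Mesbahi. Global convergence of policy gradient methods for the linear quadratic regulator. ICML, 2018.
5. S. Ghadimi, G. Lan, H. Zhang. Mini-batch stochastic approximation methods for nonconvex stochastic composite optimization. Mathematical Programming, 2016.
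6. S. Goel, J. Pei, J. Wang. Learning when to stop: Selective imitation learning under arbitrary dynamics shift. arXiv:2605.09183.
7. B. Hambly, R. Xu, H. Yang. Policy gradient methods for the noisy linear quadratic regulator over a finite horizon. arXiv:2011.10300.
8. Y. Han, M. Razaviyayn, R. Xu. Policy gradient converges to the globally optimal policy for nearly linear-quadratic regulators. arXiv:2303.08431.
9. D. Jacobson. Optimal stochastic linear systems with exponential performance criteria and their relation to deterministic differential games. IEEE Trans. Automatic Control, 1973.
10. A. Neshaei Moghaddam, A. Olshevsky, B. Gharesifard. Sample complexity of linear quadratic regulator without initial stability. arXiv:2502.14210.
11. X. B. Peng, P. Abbeel, S. Levine, M. van de Panne. DeepMimic. ACM Trans. Graphics, 2018.
12. J. Perdomo, J. Umenberger, M. Simchowitz. Stabilizing dynamical systems via policy gradient methods. NeurIPS, 2021.
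13. D. Pfrommer, M. Simchowitz, T. Westenbroek, N. Matni, S. Tu. The power of learned locally linear models for nonlinear policy optimization. ICML, 2023.
14. E. Pronovost, K. Khetarpal, S. Srinivasa. The geometry of learning to avoid interventions. arXiv:2602.03825.
15. G. Qu, C. Yu, S. Low, A. Wierman. Combining model-based and model-free methods for nonlinear control. arXiv:2006.07476.
16. W. Sun, A. Vemula, B. Boots, J. A. Bagnell. Provably efficient imitation learning from observation alone. ICML, 2019.
17. Y. Sun, M. Fazel. Learning optimal controllers by policy gradient: Global optimality via convex parameterization. CDC, 2021.
18. Y.-S. Wang, N. Matni, J. Doyle. A system-level approach to controller synthesis. IEEE Trans. Automatic Control, 2019.
19. R. Williams. Simple statistical gradient-following algorithms for connectionist reinforcement learning. Machine Learning, 1992.
20. X. Zhang, T. Başar. Revisiting LQR control from the perspective of receding-horizon policy gradient. IEEE Control Systems Letters, 2023.

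---

# Appendix

## A Proof of Theorem 4.1

### A.1 Conventions

We choose $\alpha$, then $\beta\ge3\alpha$, then $M_0$, each sufficiently large. In particular, $\kappa^3\sigma\le1$.

We write $X\lesssim Y$ if $X\le M^cY$ for an absolute constant $c$ that does not depend on $\alpha$ or $\beta$. A quantity is *negligible*, written $\mathrm{negl}$, if its magnitude is at most $\sigma^{-c}e^{-M^2/c}$ for an absolute constant $c>0$. Since $\sigma\ge e^{-M}$, negligible quantities are at most $\sigma^{10}$.

**Coordinates.** Put

$$y_t=\frac{x_t-\bar x_t}{\sigma},\qquad v_t=\frac{u_t-\bar u_t}{\sigma},\qquad k_t=\frac{o_t-\bar u_t}{\sigma}.$$

Then $v_t=k_t+K_ty_t+a\zeta_t$ and $|k_t|\le3L/\sigma$. Every offset with $|k_t|\le\kappa^2$ is allowed in $\Theta$. Stationarity is unaffected by this change of parameters.

The dynamics become $y_0=b_0+w_0$ and $y_{t+1}=m_t(y_t,v_t)+w_{t+1}$. The map $m_t$ is affine in $v$, with slope $B_t(y)=g_t(\bar x_t+\sigma y)$. The *linear model* replaces it by

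$$m_t^\circ(y,v)=A_ty+B_tv+b_{t+1},\qquad b_{t+1}=\frac{F_t(\bar x_t)-\bar x_{t+1}}{\sigma}.$$

We have $|b_t|\le L$. For $|y|\le1/(L\sigma)$,

$$\|B_t(y)-B_t\|\le L\sigma|y|,\qquad |m_t(y,v)-m_t^\circ(y,v)|\le L\sigma|y|(|y|+|v|).\tag{1}$$

For roll-outs of $\pi_p$, we use $\mathbb E$ for the linear model and $\mathbb E^{\rm nl}$ for the true system. When other objects must be distinguished, the linear version carries the mark $\circ$.

**Return.** We let roll-outs continue past the e-stop and weight them by their survival probability. Define

$$c_t=|y_t|^2,\quad C_t=\sum_{s\le t}c_s,\quad q(y)=e^{-\theta|y|^2/2},\quad W_t=e^{-\theta C_t/2},\quad \phi(y)=\psi(\sigma^2|y|^2),$$

with $W_{-1}=1$. Then $J=\mathbb E^{\rm nl}\Psi$ and $J^\circ=\mathbb E\Psi$, where

$$\Psi=\sum_{t=0}^H\big(W_{t-1}\phi(y_t)+W_t\big)+\Lambda W_H\in[0,2\Lambda].$$

Viewing $\Psi$ as a function of $c_0,\dots,c_H$, set

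$$\omega_s:=-\frac{\partial\Psi}{\partial c_s}=\frac\theta2\Big(\Lambda W_H+\sum_{j\ge s}W_j+\sum_{j>s}W_{j-1}\phi(y_j)\Big)+\sigma^2W_{s-1}|\psi'(\sigma^2c_s)|.\tag{2}$$

Thus

$$0\le\omega_s\le\tfrac\theta2(\Lambda+2H+1)W_s+L\sigma^2.\tag{3}$$

Let $S_t=\mathbb EW_t>0$. Let $\mathbb P_t$ and $\mathbb E_t$ denote the linear model reweighted by $W_t/S_t$. Finally, put

$$N_t=\mathbb E[W_{t-1}c_t],\qquad X_t=S_t+\sigma^2(1+N_t).$$

The quantity $X_{t+1}$ is the scale against which we measure errors at time $t$.

**Gradients.** In either model, let $G_t(y)\in[0,2\Lambda]$ be the expected remaining return after passing check $t$ in state $y$, including that check's bonus. Define

$$U_t^r(m)=\mathbb E_w\phi(m+w_t),\qquad U_t^c(m)=\mathbb E_w\,(qG_t)(m+w_t),\qquad U_t=U_t^r+U_t^c.$$

With $v=k_t+K_ty+a\zeta$, the gradient in the mean action is

$$\Gamma_t(y)=\mathbb E_\zeta\big[B_t(y)^\top\nabla U_{t+1}(m_t(y,v))\big]=a^{-1}\mathbb E_\zeta\big[\zeta\,U_{t+1}(m_t(y,v))\big].$$

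The second equality is Gaussian integration by parts. It shows that $|\Gamma_t|\lesssim1$, and likewise for the parts $\Gamma_t^r,\Gamma_t^c$ coming from $U^r,U^c$.

A change $(\delta K,\delta k)$ of the parameters at time $t$ changes the mean action by $\delta v(y)=\delta Ky+\delta k$. The corresponding derivative is

$$DJ[\delta v]=\mathbb E^{\rm nl}\big[W_t\langle\Gamma_t(y_t),\delta v(y_t)\rangle\big],$$

and similarly for $DJ^\circ$. We will also use that, for bounded $V$,

$$|\nabla_m\mathbb E_wV(m+w_t)|=|\mathbb E_w[\Sigma_t^{-1}w_tV(m+w_t)]|\le\big(\mathbb E_wV(m+w_t)^2\big)^{1/2}.\tag{4}$$

### A.2 Survivors are Gaussian

**Lemma A.1.** *In the linear model, let $Z$ be an affine function of the noises $(w,\zeta)$.*

*(a) The noises are jointly Gaussian under $\mathbb P_t$, and $\mathbb E_t|Z|^2\le2\log(e/S_t)\,\mathbb E|Z|^2$. Consequently,*

$$\mathbb E[W_t|Z|^2]\le8M(S_t+\sigma^3)\,\mathbb E|Z|^2.$$

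*(b) Under $\mathbb P_t$, we have $\mathrm{Cov}(y_t)\succeq I/2$ and $\mathbb E_tc_t\le(2/\theta)\log(1/S_t)$.*

*(c) We have $\mathbb E_t[Z\mid y_t]=Dy_t+h$, with $\|D\|_F^2\le2\mathbb E|Z|^2$ and $|h|^2\lesssim\log(e/S_t)\,\mathbb E|Z|^2$.*

*(d) For any Gaussian vector $Y$, let $z=\mathbb Eq(Y)$ and $\chi=\theta\,\mathbb E[|Y|^2q(Y)]/z$. If $z\ge1/2$, then $\theta\,\mathbb E|Y|^2\le16\chi$. If $z\le0.6$, then $\chi\ge1/2$.*

*Proof.* (a) Standardize the noises to a vector $\nu\sim N(0,I)$ and write $Z=Z_0+Z_1\nu$. The weight $W_t$ is the exponential of a concave quadratic in $\nu$. So under $\mathbb P_t$, the vector $\nu$ is Gaussian with covariance at most $I$.

Its mean $\bar\nu$ satisfies $|\bar\nu|^2/2\le\mathrm{KL}(\mathbb P_t\|\mathbb P)\le\log(1/S_t)$, since $W_t\le1$. Hence

$$\mathbb E_t|Z|^2\le|Z_0+Z_1\bar\nu|^2+\|Z_1\|_F^2\le(2+|\bar\nu|^2)\,\mathbb E|Z|^2.$$

For the consequence, $S\log(e/S)$ is increasing on $(0,1]$ and $\log(1/\sigma)\le M$. This gives $S\log(e/S)\le4M(S+\sigma^3)$.

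(b) Before reweighting by $q(y_t)$, the state $y_t$ contains the independent summand $w_t$, so its precision is at most $I$. Reweighting adds $\theta I$ to the precision. The second claim follows from Jensen's inequality and $\mathbb E_te^{\theta c_t/2}\le1/S_t$.

(c) Gaussian conditional expectations are affine. Under $\mathbb P_t$,

$$\tfrac12\|D\|_F^2\le\mathrm{tr}\big(D\,\mathrm{Cov}(y_t)D^\top\big)\le\mathrm{tr}\,\mathrm{Cov}(Z)\le\mathbb E|Z|^2.$$

Bound $h=\mathbb E_tZ-D\,\mathbb E_ty_t$ using (a) and (b).

(d) Rotate so that $\sqrt\theta Y$ has independent coordinates, with means $\mu_i$ and variances $\tau_i$. Then

$$-2\log z=\sum_i\Big(\log(1+\tau_i)+\frac{\mu_i^2}{1+\tau_i}\Big),\qquad \chi=\sum_i\Big(\frac{\tau_i}{1+\tau_i}+\frac{\mu_i^2}{(1+\tau_i)^2}\Big).$$

If $z\ge1/2$, every $\tau_i\le3$, which gives the first claim. For the second, either some $\tau_i\ge1$ and so $\chi\ge1/2$, or termwise comparison gives $\chi\ge\log(1/z)>1/2$. ∎

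Since $|y_{s+1}|\lesssim\sigma^{-1}+\kappa|y_s|+|\zeta_s|+|w_{s+1}|$ in the linear model, part (b) gives

$$X_{s+1}\lesssim S_s+\sigma^2.\tag{5}$$

In particular, $X_1\lesssim1$, and $X_{s+1}\lesssim X_{t+1}$ whenever $s>t$.

### A.3 A linear copy of the expert

In the linear model, the learner is driven by the effective noise $\tilde w_0=w_0$ and $\tilde w_{t+1}=w_{t+1}+aB_t\zeta_t$. A map of a noise sequence is *causal* if its output at time $t$ depends only on inputs up to time $t$.

**Lemma A.2.** *There are causal affine maps $Y,V$ such that, for every input sequence $z$,*

$$Y_0=b_0+z_0,\qquad Y_{t+1}=m_t^\circ(Y_t,V_t)+z_{t+1}.$$

*For some number $C^*$ with $1/2\le C^*\le C^e\le2M^3$, they satisfy*

$$\mathbb E|Y(\tilde w)|^2\le(1+9M^{-2})C^*,\qquad \mathbb E|(Y,V)(\tilde w)|^2\le5M^3.$$

*Proof.* Run the expert in the true system. Let $(\tilde y_t,\tilde v_t)$ equal $(y_t,v_t)$ if all states and actions through time $t$ have norm at most $L$, and let it be zero otherwise. Set $C^*=\mathbb E|\tilde y|^2$. Then $C^*\le C^e\le(H+1)L^2\le2M^3$.

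Define the residuals

$$r_0=\tilde y_0-b_0-w_0,\qquad r_{t+1}=\tilde y_{t+1}-m_t^\circ(\tilde y_t,\tilde v_t)-w_{t+1}.$$

On the event in Assumption 2, inequality (1) gives $|r_t|\le2L^3\sigma$. In all cases $|r_t|\le4L^2+|w_t|$. By Cauchy–Schwarz,

$$\mathbb E|r|^2\le(H+1)\big(4L^6\sigma^2+50M^4\sqrt\xi\big)\le M^{-4}.$$

In particular, $C^*\ge\mathbb E|\tilde y_0|^2\ge1/2$.

Project $\tilde y,\tilde v,r$ orthogonally in $L^2$ onto the affine functions of $w$, obtaining $Y',V',r'$. These maps are causal, because later noise is independent of the past. By linearity of the projection, $(Y',V')(w)$ solves the linear dynamics with input $\mathcal T(w)=w+r'(w)$.

Since $\mathrm{Cov}(w)\succeq I$, the linear part of any affine function of $w$ has operator norm at most that function's $L^2$ norm. So the linear part of $r'$ has norm at most $M^{-2}$. It follows that $\mathcal T$ has a causal, affine, $2$-Lipschitz inverse.

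Put $(Y,V)=(Y',V')\circ\mathcal T^{-1}$. We have

$$\|\mathcal T^{-1}\tilde w-w\|_{L^2}\le2\|\tilde w-\mathcal Tw\|_{L^2}\le2\big(aL\sqrt{dH}+M^{-2}\big)\le4M^{-2}.$$

Hence $\|Y(\tilde w)\|_{L^2}\le(1+4M^{-2})\|Y'(w)\|_{L^2}$, and the same holds for the pair $(Y,V)$. Projection does not increase $L^2$ norms, and $\mathbb E|(\tilde y,\tilde v)|^2\le4M^3$. Both bounds follow. ∎

The *shadow started at time $t$*, written $(\hat y_s,\hat v_s)_{s\ge t}$, is $(Y,V)$ evaluated on $\tilde w$ after adding $y_t-Y_t(\tilde w)$ to the entry at time $t$. It is causal and affine, and it satisfies

$$\hat y_t=y_t,\qquad \hat y_{s+1}=m_s^\circ(\hat y_s,\hat v_s)+\tilde w_{s+1}.$$

For $t=0$ it is simply $(Y,V)(\tilde w)$. Write $\hat c_s=|\hat y_s|^2$.

The linear part of $(Y,V)$ has squared norm at most $5M^3$, since $\mathrm{Cov}(\tilde w)\succeq I$. Therefore, if $\mathbb Ec_t\le M^7$,

$$\mathbb E\sum_{s\ge t}\big(|\hat y_s|^2+|\hat v_s|^2\big)\le10M^3\big(1+\mathbb E|y_t-Y_t(\tilde w)|^2\big)\le M^{11}.\tag{6}$$

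### A.4 Transferring stationarity to the linear model

Call $\delta v(y)=(K'-K_t)y+k'-k_t$ *admissible at time $t$* if $\|K'\|_F\le\kappa$ and either $|k'|\le\kappa^2$ or $k'=k_t$. Such a change stays in $\Theta$.

**Lemma A.3.** *For every $p\in\Theta$:*

*(a) $|\mathbb E^{\rm nl}W_H-S_H|\lesssim\sigma$ and $|\mathbb E^{\rm nl}[W_HC_H]-\mathbb E[W_HC_H]|\lesssim\sigma$.*

*(b) If $\delta v$ is admissible at time $t$, then $|DJ[\delta v]-DJ^\circ[\delta v]|\lesssim\kappa^2\sigma X_{t+1}$.*

*Proof.* **Paths.** Let $R=M^9$. Call a path up to time $j$ *tame* if $|y_i|\le R$ for $i\le j$, and $|\zeta_i|\le R$ and $|v_i|\le M^{12}$ for $i<j$.

Suppose $|y_i|,|y_{i+1}|,|w_{i+1}|\le R$. In either model, (1) gives $|B_i(y_i)v_i|\le5LR$, and the least singular value of $B_i(y_i)$ is at least $1/(2L)$. Hence $|v_i|\le M^{12}$.

A path that is not tame therefore has a state or a noise of norm greater than $R$. In the first case $W_j\le e^{-M^2/2}$, and the second case has negligible probability. So such paths have negligible $W_j$-weighted probability in both models.

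On tame paths, (1) gives $|m_i-m_i^\circ|\lesssim\sigma$ and $|y_{i+1}-m_i^\circ|\lesssim1$. The two log-densities of $(y_{0:j},\zeta_{0:j-1})$ thus differ by $\lesssim\sigma$. Let $Z$ be a function of the path with $\mathbb E[W_jZ^2]\le\sigma^{-O(1)}$ in both models. Using Cauchy–Schwarz on the paths that are not tame,

$$|\mathbb E^{\rm nl}[W_jZ]-\mathbb E[W_jZ]|\lesssim\sigma\,\mathbb E[W_j|Z|;\text{tame}]+\mathrm{negl}.\tag{7}$$

This proves (a). The same comparison holds for paths started at any time from a state with $|y|\le R$.

**One step of reward.** Fix $|y|,|\zeta|\le R$, and put $v=k_j+K_jy+a\zeta$ and $\varrho=1+|v|$. Abbreviate $m=m_j(y,v)$ and $m^\circ=m_j^\circ(y,v)$. Then

$$\varrho\lesssim1/\sigma,\qquad 1+|m^\circ|\lesssim\varrho\lesssim1+|m^\circ|,\qquad |m-m^\circ|\lesssim\sigma\varrho.$$

We have $\nabla\phi(y)=2\sigma^2\psi'y$ and $\nabla^2\phi(y)=2\sigma^2\psi'I+4\sigma^4\psi''yy^\top$. So on the segment from $m^\circ$ to $m$,

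$$|\nabla U_{j+1}^r|\lesssim\sigma^2\varrho,\qquad \|\nabla^2U_{j+1}^r\|\lesssim\sigma^2.\tag{8}$$

In particular, $|U_{j+1}^r(m)-U_{j+1}^r(m^\circ)|\lesssim\sigma$.

The value $G_t(y)$ is a sum of survival-weighted bonuses and terms $U_{j+1}^r(m_j(y_j,v_j))$. Applying (7) and the last bound to each term gives

$$|G_t(y)-G_t^\circ(y)|\lesssim\sigma\qquad\text{for }|y|\le R.\tag{9}$$

**Continuation part of the derivative.** In either model, this part is the expectation of

$$a^{-1}W_{t+1}G_{t+1}(y_{t+1})\langle\zeta_t,\delta v(y_t)\rangle.$$

On tame paths, $|k_t+K_ty_t|=|v_t-a\zeta_t|\lesssim1$, so $|\delta v(y_t)|\lesssim\kappa^2$. Everywhere, $|\delta v(y)|\lesssim(1+|y|)/\sigma$. By (7) and (9), the two models differ by $\lesssim\kappa^2\sigma S_{t+1}+\mathrm{negl}$.

**Reward part of the derivative.** States with $|y_t|>R$ contribute negligibly, because $|\Gamma_t^r|\lesssim1$. For $|y_t|\le R$, the event $|\zeta_t|>R$ contributes negligibly by (4).

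On the remaining event, $|\delta v|\lesssim\kappa^2\varrho$. Let

$$\iota=\langle\nabla U_{t+1}^r(m),B_t(y_t)\delta v\rangle,$$

and let $\iota^\circ$ be its linear counterpart. By (1) and (8),

$$|\iota^\circ|\lesssim\kappa^2\sigma^2\varrho^2,\qquad |\iota-\iota^\circ|\lesssim\kappa^2\sigma^3\varrho^2.$$

In the linear model, $\varrho^2\lesssim1+|m^\circ|^2\le\mathbb E[c_{t+1}\mid y_t,v_t]$ on this event. By (7), the reward parts therefore differ by $\lesssim\kappa^2\sigma^3N_{t+1}+\mathrm{negl}$.

Adding the two parts, and using $X_{t+1}\ge\sigma^2$ to absorb the negligible terms, proves (b). ∎

Since $\sigma^3\le\sigma X_{t+1}$ and $\kappa^3\sigma\le1$, every $\sigma^3$-stationary point satisfies

$$DJ^\circ[\delta v]\lesssim X_{t+1}/\kappa\qquad\text{for all }\delta v\text{ admissible at time }t.\tag{10}$$

### A.5 Moving toward the shadow

**Lemma A.4.** *Let $p$ be $\sigma^3$-stationary. Suppose $t<H$, $S_t\ge1/2$ and $\mathbb Ec_t\le M^7$. Then the shadow started at $t$ satisfies*

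$$\sum_{s>t}\mathbb E[\omega_s(c_s-\hat c_s)]\lesssim\kappa^{-1/2}X_{t+1}.$$

*Proof.* **Step 1: an ascent direction with memory.** Let $y_s^\tau=y_s$ for $s\le t$, and $y_s^\tau=(1-\tau)y_s+\tau\hat y_s$ for $s>t$. This is exactly the linear closed-loop roll-out with an extra action $\tau\Delta_s$ at each time $s\ge t$, where

$$\Delta_s=\hat v_s-K_s\hat y_s-k_s.$$

Since $2\langle y_s,y_s-\hat y_s\rangle\ge c_s-\hat c_s$ and $\omega_s\ge0$,

$$\frac{d}{d\tau}\mathbb E\Psi(y^\tau)\Big|_{\tau=0}\ge\sum_{s>t}\mathbb E[\omega_s(c_s-\hat c_s)].$$

By the chain rule, this derivative is also the sum of the effects of the individual extra actions. Each $\Delta_s$ is determined before $\zeta_s$ and $w_{s+1}$ are drawn. So the derivative equals $\sum_{s=t}^{H-1}I_s$, where

$$I_s=\mathbb E\big[W_s\langle\Gamma_s^\circ(y_s),\Delta_s\rangle\big]=\mathbb E\big[W_s\langle\Gamma_s^\circ(y_s),\mathbb E_s[\Delta_s\mid y_s]\rangle\big].$$

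It suffices to show that $I_s\lesssim\kappa^{-1/2}X_{t+1}$ for each $s$.

**Step 2: time $t$.** Here $\Delta_t=\hat v_t-K_ty_t-k_t$. By (6) and Lemma A.1(c), $\mathbb E_t[\hat v_t\mid y_t]=Dy_t+h$ with $\|D\|_F,|h|\lesssim1$. For large $\alpha$, the change $(D-K_t)y+h-k_t$ is admissible. So (10) bounds $I_t$.

**Step 3: later times.** Let $s>t$. If $S_s<\sigma^{10}$, Cauchy–Schwarz gives

$$|I_s|\lesssim\sigma^5\|\Delta_s\|_{L^2}\lesssim\sigma^4\le X_{t+1}/\kappa.$$

Now assume $S_s\ge\sigma^{10}$, so that $\log(e/S_s)\lesssim1$. By (6) and Lemma A.1(c),

$$\mathbb E_s[\Delta_s\mid y_s]=Dy_s+h-k_s,\qquad \|D\|_F,|h|\lesssim\kappa.$$

The constant change $h-k_s$ is admissible. By (5) and (10), it contributes $\lesssim X_{t+1}/\kappa$.

The remaining contribution is $\langle Q,D\rangle\lesssim\kappa\|Q\|_F$, where $Q=\nabla_{K_s}J^\circ$. We may assume $Q\ne0$. Applying (10) with $K'=\kappa Q/\|Q\|_F$ and $k'=k_s$ gives

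$$\kappa\|Q\|_F-\langle Q,K_s\rangle\lesssim X_{t+1}/\kappa.$$

If $\|K_s\|_F\le\kappa/2$, this gives $\kappa\|Q\|_F\lesssim X_{t+1}/\kappa$, and we are done.

Otherwise, also apply (10) with $K'=K_s$ and $k'=0$, and add the two inequalities. With $\mu=K_sy_s+k_s$, we obtain

$$\kappa\|Q\|_F-S_s\,\mathbb E_s\langle\nabla U_{s+1}^\circ(m^\circ),B_s\mu\rangle\lesssim X_{t+1}/\kappa,\tag{11}$$

where $m^\circ=m_s^\circ(y_s,v_s)$. Since $S_s\le X_{t+1}$, it remains to show that the expectation in (11) is $\lesssim\kappa^{-1/2}$.

**Step 4: scaling up a large gain does not help.** Write $m^\circ=B_s\mu+e$, where $e=A_sy_s+b_{s+1}+aB_s\zeta_s$. Under $\mathbb P_s$, the vector $e$ is Gaussian, and Lemma A.1(b) gives $\mathbb E_s|e|^4\lesssim1$.

For the reward part, put $e'=e+w_{s+1}$, so that $B_s\mu=y_{s+1}-e'$. Since $-L\le\psi'\le0$,

$$\langle\nabla\phi(y_{s+1}),B_s\mu\rangle=2\sigma^2\psi'\langle y_{s+1},y_{s+1}-e'\rangle\le\tfrac12L\sigma^2|e'|^2.$$

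So this part contributes $\lesssim\sigma^2$.

For the continuation part, (4) and a Gaussian integral give

$$|\nabla U_{s+1}^{c,\circ}(m^\circ)|\le2\Lambda e^{-\theta|m^\circ|^2/4}\lesssim(1+|m^\circ|)^{-2}.$$

Also, $1+|\mu|\le L(1+|B_s\mu|)\le L(1+|m^\circ|)(1+|e|)$. Hence

$$|\langle\nabla U_{s+1}^{c,\circ}(m^\circ),B_s\mu\rangle|\lesssim\frac{(1+|e|)^2}{1+|\mu|}.$$

Consider the component of $\mu$ along the top left singular vector of $K_s$. By Lemma A.1(b), it is Gaussian under $\mathbb P_s$ with standard deviation at least $\|K_s\|/\sqrt2\ge\kappa/(2\sqrt{2d})$. Its density is therefore $\lesssim1/\kappa$, so $\mathbb E_s(1+|\mu|)^{-2}\lesssim1/\kappa$. Cauchy–Schwarz bounds the continuation part by $\lesssim\kappa^{-1/2}$, as required. ∎

### A.6 Completing the proof

Choose $\alpha$ so large that the bound in Lemma A.4 is at most $M^{-30}X_{t+1}$. Since $X_1\lesssim1$, we can also make it at most $M^{-30}$ when $t=0$.

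**No gradual loss.** We have $\mathbb Ec_0\le2M^2$ and $S_0\ge1-\theta M^2$, so Lemma A.4 applies at $t=0$. Since $c_0=\hat c_0$, we may include $s=0$ in its sum. By (2),

$$\sum_s\omega_sc_s\ge\frac\theta2\Big(\Lambda W_HC_H+\sum_jW_jC_j\Big).$$

Combining this with (3) and Lemma A.2 gives

$$\begin{aligned}\Lambda\,\mathbb E[W_HC_H]+\sum_j\mathbb E[W_jC_j]&\le(\Lambda+2H+2)(1+9M^{-2})C^*+2M^{-14}\\&\le\Lambda(1+14M^{-2})C^*.\end{aligned}\tag{12}$$

In particular, $\mathbb E[W_jC_j]\le3M^6$ for every $j$. Apply Lemma A.1(d) to $(y_0,\dots,y_j)$, and use $S_j\ge1-\theta\,\mathbb EC_j/2$. This gives

$$S_j\ge\tfrac12\quad\Longrightarrow\quad\mathbb EC_j\le96M^6\le M^7\ \text{ and }\ S_j\ge1-M^{-9}.\tag{13}$$

**No sudden loss.** Suppose that $S_H<1/2$, and choose $t$ with $S_t\ge1/2>S_{t+1}$. By (13), $S_t\ge0.99$, and Lemma A.4 applies at $t$. We bound the two sides of its sum separately.

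For the shadow, (3), (6) and Lemma A.1(a) give

$$\sum_{s>t}\mathbb E[\omega_s\hat c_s]\le\theta\Lambda\,\mathbb E\Big[W_{t+1}\sum_{s>t}\hat c_s\Big]+\sigma^2M^{12}\le\frac8MS_{t+1}+2\sigma^2M^{12}.\tag{14}$$

For the learner, we keep only the term $s=t+1$. By (2),

$$\mathbb E[\omega_{t+1}c_{t+1}]\ge\frac\theta2\mathbb E[W_{t+1}c_{t+1}]+\sigma^2\,\mathbb E\big[W_t|\psi'(\sigma^2c_{t+1})|c_{t+1}\big].$$

Apply Lemma A.1(d) to $y_{t+1}$ under $\mathbb P_t$, where $z=S_{t+1}/S_t<0.6$. It shows that the first term is at least $S_{t+1}/4$.

For the second term, suppose $|y_t|,|\zeta_t|,|w_{t+1}|\le R$. Then $\sigma|y_{t+1}|\le3L^2+1\le4L^2$, so $|\psi'|\ge1/M$ by Assumption 3. The complementary event contributes negligibly to $N_{t+1}$. Moreover, $1-q(y)\le\theta|y|^2/2$ gives

$$N_{t+1}\ge\frac2\theta(S_t-S_{t+1})\ge0.98M^{16}.$$

The second term is therefore at least $\sigma^2N_{t+1}/(2M)$. Subtracting (14), we get

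$$\sum_{s>t}\mathbb E[\omega_s(c_s-\hat c_s)]\ge\frac{S_{t+1}}8+\frac{\sigma^2N_{t+1}}{4M}\ge\frac{X_{t+1}}{8M}.$$

This contradicts the upper bound $M^{-30}X_{t+1}$.

**Conclusion.** Thus $S_H\ge1/2$, and (13) gives $S_H\ge1-M^{-9}$. By (12), $\mathbb E[W_HC_H]\le(1+14M^{-2})C^*$. For large $\beta$, Lemma A.3(a) and $C^*\ge1/2$ now yield

$$1-\mathbb E^{\rm nl}W_H\le2M^{-9}\le\epsilon,\qquad \mathbb E^{\rm nl}[W_HC_H]\le(1+15M^{-2})C^*\le(1+\epsilon)C^e.$$

These are the two claims of the theorem. ∎

## B Proof of Corollary 4.1.1

Let $\bar J$ be the sum of the new rewards along the reference. By Assumption 2, the expert's return is at most $\bar J+(H+1)(\xi+\ell_0L\sigma)$.

Run $\pi_p$ with the e-stop as a passive monitor. The event that it fires costs at most $(H+1)\epsilon$ relative to $\bar J$. By Cauchy–Schwarz and Theorem 4.1, the complementary event costs at most

$$\ell_0\sigma\sqrt{(H+1)(1+\epsilon)C^e}\le2(H+1)\ell_0L\sigma.$$

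Adding these bounds proves the claim. ∎

## C Proof of Theorem 4.2

Take $d=1$, $\Sigma_t=1$, $x_{\rm init}=\bar x_t=\bar u_t=0$ and $\psi(z)=1/(1+z)$. Choose smooth, bounded, time-invariant $f$ and $g$ such that:

- $f=0$ and $g=1$ on $[-1/4,1/4]$;
- $g=0$ and $2\le f\le4$ on $[1/2,\infty)$;
- $f=2$ on $[7/4,9/4]$;
- $f=4$ on $[3/4,5/4]\cup[11/4,\infty)$.

The expert plays $u=0$. Let $L\to\infty$, with $M=(1+16L^4)^2$ and $\sigma=M^{-\beta}$. The expert leaves $[-L\sigma,L\sigma]$ with probability at most $2(H+1)e^{-L^2/2}$, so Assumptions 1–4 hold for large $L$. Its return is $H+1-o(1)$.

Let $J_0$ be the expected return without e-stops. Since $\kappa\sigma\to0$, we have $x_1=o_0+o(1)$ with probability $1-o(1)$, uniformly over $\Theta$. If $o_0\in[1,3]$, then with probability $1-o(1)$ all later states lie where $g=0$, and later actions have no effect. Uniformly in the other parameters,

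$$\begin{aligned}J_0&=1+H/5+o(1)&&\text{if }o_0=2,\\ J_0&\le1+1/2+(H-1)/17+o(1)&&\text{if }o_0\in\{1,3\},\\ J_0&\le1+H/2+o(1)&&\text{if }o_0\in[1,3].\end{aligned}$$

For $H\ge4$ and large $L$, the first value exceeds the second by more than $1/10$. The continuous function $J_0$ therefore attains its maximum over the compact set $\{p\in\Theta:o_0\in[1,3]\}$ at a point with $o_0\in(1,3)$. This point is a local maximum in $\Theta$. By the third bound, it lies at least $H/2-o(1)\ge H/3$ below the expert. ∎

## D Proof of Theorem 5.1

The optimization argument is standard [5]. The e-stop supplies the bounds on smoothness and variance that it needs.

**Smoothness and variance.** The score of an action is $\zeta_t/(a\sigma)$ for $o_t$, and $\zeta_ty_t^\top/a$ for $K_t$. An action is taken only after check $t$ has been passed. Whatever the dynamics,

$$\mathbb E^{\rm nl}[W_t|y_t|^2]\le\sup_{z\ge0}ze^{-\theta z/2}\le1/\theta.$$

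So the total score $\mathsf s$ of an episode satisfies $\mathbb E^{\rm nl}|\mathsf s|^2\lesssim\sigma^{-2}$. The same bound holds for the expected norm of the Hessian $\mathsf H$ of the episode's log-likelihood.

Differentiating the Gaussian action densities gives

$$\nabla J=\mathbb E^{\rm nl}[\text{return}\cdot\mathsf s],\qquad \nabla^2J=\mathbb E^{\rm nl}[\text{return}\cdot(\mathsf s\mathsf s^\top+\mathsf H)].$$

Differentiation is justified by backward induction on $t$, since the factor $q(y_t)$ dominates every polynomial in $y_t$.

Returns are at most $2\Lambda$. Hence, for large $\beta$, the gradient of $J$ is $\ell$-Lipschitz with $\ell=\sigma^{-3}$, and the single-episode estimator has second moment at most $\sigma^{-3}$. Also, $2\Lambda\le1/\sigma$ and $\mathrm{diam}\,\Theta\le1/\sigma$.

**Convergence.** Let $\eta=\sigma^5$. By Chebyshev's inequality and a union bound, with probability at least $1-\delta$ we have $|\hat g_i-\nabla J(p_i)|\le\eta$ for every $i$. Assume this event, and write $d_i=p_{i+1}-p_i$. The projection satisfies

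$$\langle\hat g_i-\ell d_i,\ p'-p_{i+1}\rangle\le0\qquad\text{for all }p'\in\Theta.\tag{15}$$

Taking $p'=p_i$ and using smoothness,

$$J(p_{i+1})\ge J(p_i)+\tfrac\ell2|d_i|^2-\eta|d_i|\ge J(p_i)+\tfrac\ell4|d_i|^2-\eta^2/\ell.$$

Summing over $i$ gives

$$\min_i\ell^2|d_i|^2\le8\ell\Lambda/T+4\eta^2\le8\eta^2.$$

For the minimizing index, (15) implies that every $p'\in\Theta$ satisfies

$$\langle\nabla J(p_{i+1}),p'-p_{i+1}\rangle\le(\eta+2\ell|d_i|)\,\mathrm{diam}\,\Theta\le7\sigma^4\le\sigma^3.$$

The output is therefore $\sigma^3$-stationary, and Theorem 4.1 and its corollary apply. The number of episodes is $Tn=O(\sigma^{-41}/\delta)$.

Finally, to act at distance greater than $r$ from the reference, the agent must pass the check at the first such state it reaches. This has probability at most $\exp(-\theta r^2/2\sigma^2)$. ∎
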